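# Tight Robustness Limits of Hierarchical Pricing for Ride-Hailing Electric Fleets with Inexact Charging Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central authority can balance competing electric fleets among $m$ charging stations with the pricing policies of Maljkovic, Nilsson and Geroliminis, provided that it knows the fleets' charging demands. We determine the worst-case effect of small relative errors, of size at most $\epsilon$, in these demands. We assume a bounded number of comparably sized companies and uniformly bounded station data. Let $\lambda=\min\{\epsilon,m^2\epsilon^2\}$. Every equilibrium raises the authority's cost by $O(m\lambda)$, and the proposed decentralized iteration attains a long-run average regret of $O(m\epsilon^2\lambda)$. Both rates are tight, already for two companies, once $m$ exceeds a constant. In particular, the iteration can fail to converge for arbitrarily small errors and all small step sizes, contrary to the original robustness analysis. On large networks the regret guarantee is $O(m\epsilon^3)$, and reaching $m\epsilon^{3+\delta}$ is PPAD-hard for every fixed $\delta>0$. Under the PCP-for-PPAD conjecture, it is hard even to reach $cm\epsilon^3$ for some constant $c>0$ and any fixed small $\epsilon$. The regret floor disappears when the authority's weights equal the queuing weights.

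## I. Introduction

Ride-hailing companies that share a charging infrastructure compete for its capacity, while a city or a grid operator wants their vehicles to be spread in a prescribed way. The hierarchical mechanism of [1], which extends [2], reconciles these interests by announcing prices as functions of the companies' decisions. With exact data, the authority's objective becomes a convex potential of the resulting game, and a decentralized Krasnoselskij iteration finds an optimal equilibrium.

The policies depend on the fleets' battery levels, which the authority can usually only estimate. The robustness analysis of [1] addresses this case in three ways. Its Proposition 3 gives an approximation bound that does not involve the size of the errors. Its Proposition 4 bounds the authority's loss by an expression that depends on the trajectory. It also asserts that the iteration still converges to an equilibrium for small step sizes. We ask what the best possible guarantees are.

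Several lines of work are related. Follow-up papers optimize or learn fixed prices in place of feedback policies [3], [4]. Decentralized equilibrium seeking in aggregative games usually relies on monotonicity [5], which estimation errors can destroy. Results on near-potential games [6], [7] show that natural dynamics approach approximate equilibria, and our upper bound refines this type of descent argument. For atomic splittable congestion games with player-specific affine costs, equilibria can be computed efficiently on parallel links [8], whereas the problem is PPAD-complete on general networks [9]. Polymatrix games have also been encoded in network Cournot competition through relay chains [10]. We are not aware of earlier matching bounds in the size of the estimation error.

Under the boundedness assumption of Section II and for small $\epsilon$, our contributions are the following.

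- We bound the authority's loss at equilibrium by $O(m\lambda)$ and the long-run average regret of the iteration by $O(m\epsilon^2\lambda)$ (Theorem 1).
- We embed two-action polymatrix games of degree three in the estimation errors of two companies. Consequently, no polynomial-time algorithm improves the exponent in $m\epsilon^3$ unless PPAD is solvable in polynomial time (Theorem 2).
- We construct fleets that attain both upper bounds for all sufficiently large $m$. In one of them, an equilibrium meets the authority's target exactly, but the iteration stays away from all equilibria from an open set of initial points (Theorem 3).

The lower bounds hold whenever the authority's weights and the queuing weights are uniform and unequal. They use the hardness results of [11], [12] and an idea from circuit theory: a balanced bridge with non-reciprocal arms couples two otherwise independent modes, as in a Hall-effect gyrator [16].

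Section II describes the model and Section III proves the guarantees. Section IV presents the construction and the hardness result. Section V analyzes the extremal examples, and Section VI concludes.

### A. Notation

The norm $\|\cdot\|$ is Euclidean, and $y(\mathcal S)=\sum_{j\in\mathcal S}y_j$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\kappa$ in Section III and only on $a$ in Sections IV and V. We write $u\asymp v$ if $cv\le u\le Cv$.

## II. System model

We consider the upper level of [1]. There is a set $\mathcal M$ of $m\ge2$ stations. Company $i$ has $N_i$ vehicles and chooses a vector $y^i\in Y_i$ of station loads with $y^i(\mathcal M)=N_i$. Thus $y^i/N_i$ is the decision variable of [1]. Let $Y=\prod_iY_i$ and $\sigma=\sum_i y^i$.

Every vehicle can reach at least one station. Let $\phi_i(\mathcal S)$ count the vehicles of company $i$ that can reach a station in $\mathcal S$. We allow two choices of the nonempty admissible set $Y_i$.

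- The *Hall set* imposes $y^i(\mathcal S)\le\phi_i(\mathcal S)$ for all $\mathcal S$. It consists of the loads of all fractional assignments of vehicles to reachable stations.
- The *tightened set* of [1, Prop. 1] imposes $y^i\geq0$ and $y^i(\mathcal S)\le\max\{0,\phi_i(\mathcal S)-|\mathcal S|\}$ for all proper subsets $\mathcal S$.

All our theorems hold for either choice.

### A. Central authority's objective

Given a target $\widehat N$ and a diagonal matrix $A_G\succ0$, the authority minimizes

$$J_G=\tfrac12 s^TA_Gs,\qquad s=\sigma-\widehat N .$$

We denote the unique optimal aggregate by $\sigma^*$.

### B. Company's objective

Company $i$ pays queuing, charging and opportunity costs,

$$J^i=(y^i)^TQ(\sigma-M)+\frac{(y^i)^TD_ip_i+f_i^Ty^i}{N_i}.$$

Here $Q\succ0$ is diagonal, $M$ lists the station capacities, and the diagonal matrix $D_i$ describes the charging demand. The approximate optimal pricing policy of [1] is

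$$p_i=N_i(D_i^*+D_i^\Delta)\Big[\tfrac12(A_G-2Q)y^i+(A_G-Q)(\sigma-y^i)+h_i\Big],$$

where $h_i=QM-A_G\widehat N-f_i/N_i$, the matrix $D_i^*$ is the pseudo-inverse of $D_i$, and $D_i^\Delta$ is a diagonal estimation error. The relative error is $E_i=D_iD_i^\Delta$. The game has *error level* $\epsilon$ if all entries of all $E_i$ lie in $[-\epsilon,\epsilon]$.

Substituting the policy shows that the gradient of $J^i$ in $y^i$ is

$$F_i(y)=A_Gs+E_i\beta_i(y),\qquad \beta_i(y)=(A_G-Q)\sigma-Qy^i+h_i. \tag{1}$$

The vector $\beta_i$ is the marginal charging bill under exact data. The Hessian of $J^i$ in $y^i$ is $H_i=A_G+E_i(A_G-2Q)$.

### C. Problem formulation

**Definition 1.** The *loss* and the *regret* of $y\in Y$ are

$$\Delta(y)=J_G(y)-\min_YJ_G,\qquad R(y)=\sum_i\Big[J^i(y)-\min_{\tilde y^i\in Y_i}J^i(\tilde y^i,y^{-i})\Big].$$

Nash equilibria are the points with $R(y)=0$. To obtain meaningful rates, we fix the scale of the data.

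**Assumption 1.** For some $\kappa\ge1$, there are at most $\kappa$ companies, $N_i\le\kappa N_{i'}$ for all $i,i'$, and the diagonal entries of $A_G$ and $Q$ lie in $[1/\kappa,\kappa]$. Moreover, $\|y-y'\|_\infty$, $\|s(y)\|_\infty$ and $\|\beta_i(y)\|_\infty$ are at most $\kappa$ for all $y,y'\in Y$.

Throughout, $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is sufficiently small in terms of $\kappa$. Then $\mu I\preceq H_i\preceq CI$ with $\mu=1/(3\kappa)$. The convexity assumption of [1] therefore holds, and equilibria exist [17].

The iteration of [1] with step $\tilde\gamma$ reads

$$\hat y^i=\Pi_{Y_i}\big[y^i-\gamma_iF_i(y)\big],\qquad y^+=\tfrac12(y+\hat y), \tag{2}$$

where $\gamma_i=\tilde\gamma N_i^2$. Let $\gamma=\sum_i\gamma_i$. We call the step *admissible* if $0<\gamma\|A_G\|\le3$. This includes the range $\gamma\|A_G\|<2$ that [1] prescribes for exact data.

## III. Upper-level control – robustness guarantees

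### A. Regret and descent

We first relate regret to the first-order equilibrium condition.

**Lemma 1.** For all $y,y'\in Y$, we have $R(y)\le Cm$ and

$$\langle F(y),y-y'\rangle\le2R(y)+C\sqrt{R(y)}\,\|y-y'\|.$$

*Proof.* The first bound follows from convexity and Assumption 1. For the second, assume that $u=\langle F(y),y-y'\rangle>0$ and put $v=C\|y-y'\|^2$, where $H_i\preceq CI$. Let each company deviate unilaterally by a fraction $\tau\in[0,1]$ towards $y'$. This gives $R\ge\tau u-\tau^2v/2$. With $\tau=\min\{1,u/v\}$, either $R\ge u/2$ or $R\ge u^2/(2v)$. ∎

For one step of (2), define

$$d=\hat y-y,\qquad G=-\langle F(y),d\rangle,\qquad \|d\|_\gamma^2=\sum_i\|d^i\|^2/\gamma_i .$$

Both $\|d\|^2$ and $\|\sum_id^i\|^2$ are at most $\gamma\|d\|_\gamma^2$. In particular, $d^T\nabla^2J_G\,d\le3\|d\|_\gamma^2$ for an admissible step.

**Lemma 2.** For an admissible step, the following statements hold.

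1. We have $\|d\|^2\le\gamma G$, and $G\ge\langle F(y),y-y'\rangle-\frac12\|y-y'\|_\gamma^2$ for all $y'\in Y$.
2. We have $G\ge c\gamma R(y)$.
3. Let $V$ be quadratic on the affine hull of $Y$. If $d^T\nabla^2V\,d\le\frac72\|d\|_\gamma^2$ and $|\langle F(y)-\nabla V(y),d\rangle|\le\eta\|d\|$, then
$$V(y^+)\le V(y)-G/32+2\gamma\eta^2 .$$

*Proof.* The point $\hat y$ maximizes $\langle F(y),y-y'\rangle-\frac12\|y-y'\|_\gamma^2$ over $y'\in Y$. Its optimality condition gives $G\ge\|d\|_\gamma^2$, and statement 1 follows.

Let $y+v$ be the profile of best responses, so that $R\le-\langle F,v\rangle-\frac\mu2\|v\|^2$. Apply statement 1 to $y'=y+\tau v$ with $\tau=\mu\min_i\gamma_i\le1$. This gives $G\ge\tau R\ge c\gamma R$.

Finally,

$$V(y^+)-V(y)\le-\tfrac12G+\tfrac12\eta\sqrt{\gamma G}+\tfrac7{16}G\le-G/32+2\gamma\eta^2 .\qquad ∎$$

### B. Robustness analysis

Both kinds of admissible set are base polytopes of submodular functions. For Hall sets this is immediate. For a nonempty tightened set, the maximum with zero is never needed. Otherwise some $y^i_j$ would vanish, and then $N_i=y^i(\mathcal M\setminus\{j\})\le\max\{0,N_i-m+1\}<N_i$. The constraints therefore come from a crossing submodular function, and such a system defines a base polytope whenever it is feasible [15].

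For products of base polytopes, [14, Lemma 4.1] implies that every $y\in Y$ has a point $y^*\in Y$ with aggregate $\sigma^*$ and

$$\|y-y^*\|\le m\|\sigma-\sigma^*\|. \tag{3}$$

**Theorem 1.** Let Assumption 1 hold, let the error level be $\epsilon\le\epsilon_0$, and put $\lambda=\min\{\epsilon,m^2\epsilon^2\}$.

(a) Every $y\in Y$ satisfies $\Delta(y)\le C\big(m\lambda+R(y)/\epsilon\big)$. In particular, every equilibrium has loss at most $Cm\lambda$.

(b) For every admissible step, every initial point and every $T\geq1$, the iterates of (2) satisfy

$$\frac1T\sum_{t=0}^{T-1}R(y_t)\le Cm\Big(\epsilon^2\lambda+\frac1{\gamma T}\Big).$$

(c) If $A_G=Q$, then (b) holds without the term $\epsilon^2\lambda$, and $R(y_t)\to0$.

*Proof.* Choose $y^*$ as in (3). Convexity, (1) and Lemma 1 give

$$\Delta\le\langle\nabla J_G(y),y-y^*\rangle\le2R+C\big(\sqrt R+\epsilon\sqrt m\big)\|y-y^*\|.$$

Inserting $\|y-y^*\|\le C\sqrt m$ yields $\Delta\le C(R/\epsilon+m\epsilon)$. Strong convexity in $\sigma$ gives $\|\sigma-\sigma^*\|^2\le C\Delta$, so (3) also yields $\Delta\le Cm^2(R+m\epsilon^2)$. We use the second bound when $m^2\epsilon\le1$ and the first otherwise. This proves (a).

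For (b), define

$$V(y)=J_G(y)+\sum_i(y^i)^TE_i\Big[(A_G-Q)\sigma^*+h_i-\tfrac12Qy^i\Big].$$

Then

$$F_i-\nabla_{y^i}V=E_i(A_G-Q)(\sigma-\sigma^*). \tag{4}$$

For small $\epsilon_0$, the Hessian condition of Lemma 2 holds. By (4) and (a), we may take

$$\eta^2\le C\epsilon^2\Delta\le Cm\epsilon^2\lambda+C\epsilon R .$$

Statements 2 and 3 of Lemma 2 now give, again for small $\epsilon_0$,

$$V(y^+)\le V(y)-c\gamma R(y)+C\gamma m\epsilon^2\lambda .$$

Since $\|\nabla V\|_\infty\le C$ on $Y$, the function $V$ varies by at most $Cm$. Summing over the iterations proves (b).

If $A_G=Q$, then (4) vanishes. The same argument gives $\sum_tR(y_t)\le Cm/\gamma$, which proves (c). ∎

**Remark 1.** Ignoring the errors and choosing a minimizer of $J_G$ gives regret at most $\max_v\big(C\epsilon\sqrt m\|v\|-\frac\mu2\|v\|^2\big)=O(m\epsilon^2)$. Theorem 1 gains a further factor $\lambda$, because the part of the error that $V$ does not absorb is proportional to the load imbalance.

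## IV. Upper-level control – hard fleet configurations

Fix $a>0$ with $a\ne1$. From now on there are two companies, $Q=I$ and $A_G=aI$.

The construction takes as input a loopless 3-regular multigraph on $\{1,\dots,n\}$. We orient its edges arbitrarily and call them *arcs*. It also takes $K\in[-1,1]^{n\times n}$ and $b\in[-1,1]^n$, where $K_{kk}\le0$ and $K_{kl}=0$ for distinct non-adjacent $k,l$. The problem to be simulated is to find $z\in[-1,1]^n$ with a small value of

$$\Gamma(z)=\max_{z'\in[-1,1]^n}(z-z')^T(Kz+b).$$

The parameters are an odd integer $L\ge L_0$, where $L_0$ is sufficiently large in terms of $a$, and a number $0<\theta\le L^{-2}$. We put $\Lambda=\theta^2L^2\le\theta$.

The idea is to make the potential part of the game convex with exactly $n$ flat directions. The much weaker non-potential part then determines the behavior along those directions.

### A. Stations and fleets

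The stations are the vertices of the following directed graph.

- Each $k$ has two *hubs* $k^-$ and $k^+$. They are joined by a path from $k^-$ to $k^+$, called a *resonator*, with edges indexed by $q=-L,\dots,L$. The edge $q=0$ is its *middle edge*.
- Each arc $k\to l$ and each pair of signs $\alpha,\omega\in\{\pm1\}$ give a path from $k^\alpha$ to $l^\omega$, called a *link*, with edges indexed by $q=1,\dots,L$.

The paths are internally disjoint. There are $n(8L-4)$ stations, and every hub has degree seven.

Along each path, assign the edges alternately to the companies, starting and ending with company 1. Each edge represents two vehicles of its owner that can reach exactly its two ends. At every hub, company 2 also has seven vehicles that can reach only that hub.

We work with Hall sets first. For an edge $e$ with tail $e^-$ and head $e^+$, let its vehicles contribute $1-x_e$ to the tail and $1+x_e$ to the head. The set $Y$ is then parametrized by the cube $\|x\|_\infty\le1$ through

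$$y=(\bar y,\bar y)+Ux,$$

where $\bar y$ equals seven at hubs and one elsewhere. In particular $N_1=N_2$. Each company's edges form disjoint stars with at most seven edges, so

$$\|x\|^2\le\|Ux\|^2\le8\|x\|^2 .$$

Set $\widehat N=2\bar y$. The target is attainable, and $s=Bx$, where $(Bx)_j$ is the inflow minus the outflow at $j$.

The next lemma transfers all our examples to tightened sets.

**Lemma 3.** Suppose that a fleet consists of two vehicles for each edge of a forest on $\mathcal M$, together with vehicles confined to single stations. Then its Hall set, translated by $(m-1)\mathbf 1$, is the tightened set of a fleet with $m(m-1)$ more vehicles.

*Proof.* For $\mathcal T\subseteq\mathcal M$, let $e(\mathcal T)$ count the forest edges inside $\mathcal T$, and let $o(\mathcal T)$ count the confined vehicles there. Put $m+2$ vehicles on each edge, keep the confined vehicles, and add $m(m-1-e(\mathcal M))\ge0$ vehicles that reach every station.

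Write $y=y^0+(m-1)\mathbf 1$. For a nonempty proper $\mathcal S$ with complement $\mathcal T$, the inequality $y(\mathcal S)\le\phi(\mathcal S)-|\mathcal S|$ becomes

$$y^0(\mathcal T)\ge2e(\mathcal T)+o(\mathcal T)+m\big(e(\mathcal T)+1-|\mathcal T|\big).$$

The last term is nonpositive, and it vanishes when $\mathcal T$ induces a connected subgraph. The original Hall set is described by the same inequalities without that term. Those for connected $\mathcal T$ imply the others by addition, so the two systems are equivalent. Their solutions satisfy $y\ge0$, so the maximum with zero has no effect. ∎

After applying Lemma 3 to both companies, we translate $\widehat N$ and adjust $f_i$ so that $s$ and $\beta_i$ are unchanged. Loss, regret and the iteration (2) with a given $\gamma$ are then unchanged as well.

### B. Flat directions

Define two sequences by

$$u_0=0,\qquad v_1=1,\qquad u_q=u_{q-1}+\theta v_q,\qquad v_{q+1}=v_q+u_q .$$

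Since $\theta L^2\le1$, induction gives $1\le v_q\le2$ and $\theta q\le u_q\le2\theta q$ for $1\le q\le L$. Put

$$\nu=\frac{u_L}{2L+1}\in[\theta/3,\theta],\qquad \pi_q=6v_L+u_L+\nu(L^2-q^2)\in[6,15]\quad(|q|\le L).$$

Let $r_e=a\theta$ on link edges, and let $r_e=-2a\nu/\pi_q$ on edge $q$ of a resonator. The latter value lies in $[-a\theta/3,-2a\theta/45]$. Define

$$S=aB^TB+\operatorname{diag}(r),\qquad |x|_*^2=\|Bx\|^2+\theta\|x\|^2 .$$

For $z\in\mathbb R^n$, define an edge vector $\Phi z$ by

$$\pi_0(\Phi z)_e=\begin{cases}z_k\pi_q&\text{on edge }q\text{ of resonator }k,\\ \alpha z_kv_{L+1-q}-\omega z_lv_q&\text{on edge }q\text{ of a link from }k^\alpha\text{ to }l^\omega .\end{cases}$$

Every $x$ has a unique decomposition $x=\Phi z+w$ in which $w$ vanishes on the middle edges. Here $z_k$ is the value of $x$ on the middle edge of resonator $k$.

**Lemma 4.** We have $S\Phi=0$, and every $w$ that vanishes on the middle edges satisfies

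$$\tfrac a3|w|_*^2\le w^TSw\le a|w|_*^2 .$$

Furthermore,

$$\|\Phi z\|_\infty\le\|z\|_\infty,\qquad\|\Phi z\|\asymp\sqrt L\|z\|,\qquad\|B\Phi z\|\asymp\theta L^{3/2}\|z\| .$$

*Proof.* We compute $\pi_0B\Phi z$. At the station following edge $q$, it equals

$$\alpha z_ku_{L-q}+\omega z_lu_q\ \text{ on a link},\qquad z_k\nu(2q+1)\ \text{ on a resonator}. \tag{5}$$

At a hub $k^\alpha$, the contributions of each neighboring variable cancel between the two links of the corresponding arc. The remaining value is $\alpha z_k(\pi_L-6v_L)=\alpha z_ku_L$. Hence (5) also holds at both ends of every path.

Across a link edge, (5) changes by $-\theta\pi_0(\Phi z)_e$. Across a resonator edge, it changes by $2\nu z_k$. In both cases $a(B^TB\Phi z)_e+r_e(\Phi z)_e=0$, so $S\Phi=0$. The three estimates on $\Phi z$ follow from its definition, from (5), and from the bounds on $u_q$, $v_q$ and $\pi_q$.

Now let $w$ vanish on the middle edges. On either half of a resonator, each entry of $w$ is, up to sign, a sum of at most $L$ entries of $Bw$ at interior stations of that half. Cauchy–Schwarz gives

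$$\theta\|w_{\rm res}\|^2\le\theta L^2\|Bw\|^2\le\|Bw\|^2 ,$$

where $w_{\rm res}$ and $w_{\rm link}$ denote the restrictions to resonators and links. Therefore

$$\frac{w^TSw}{a}\ge\|Bw\|^2+\theta\|w_{\rm link}\|^2-\tfrac\theta3\|w_{\rm res}\|^2\ge\tfrac13|w|_*^2 .$$

The upper bound follows from $r_e\le a\theta$. ∎

### C. Estimation errors

Call an edge *inner* if it touches no hub. Define

$$W_1=\sum_{q=2}^{L-1}v_qv_{L+1-q}\ge L-2,\qquad W_2=\sum_{q=2}^{L-1}v_{L+1-q}(u_{q-1}+u_q)\ge\theta L(L-2).$$

For each adjacent pair of nodes, select one arc $k\to l$ joining them. On the inner edges of its link from $k^\alpha$ to $l^\omega$, put

$$\rho_e=-\alpha\omega\,\frac{\pi_0^2\Lambda(K_{kl}+K_{lk})}{8W_1},\qquad g_e=\alpha\omega\,\frac{\pi_0^2\Lambda(K_{kl}-K_{lk})}{8(a-1)W_2}. \tag{6}$$

Put $\rho_e=g_e=0$ on all other edges. Then $|\rho_e|\le C\theta^{3/2}$ and $|g_e|\le C\theta$. Let $\hat r_e=r_e+\rho_e$, except that $\hat r_e=r_e+\Lambda K_{kk}$ on the middle edge of resonator $k$.

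A station that is not a hub lies on exactly one edge of each company. We may thus specify the matrices $E_i$ through the errors $\epsilon_e^\pm$ of the owner of $e$ at $e^\pm$:

- all errors at hubs are zero;
- on an inner edge, $\epsilon_e^\pm=-\hat r_e/2\pm g_e$;
- on an edge touching a hub, the error at the other end is $-r_e$.

The error level is at most $C_1\theta$ for a constant $C_1\geq1$.

Take any positive $D_i$ and $M$, and choose $f_i$ so that

$$\beta_i=(a-1)s-(y^i-\bar y)+\chi_i .$$

Here $\chi_i$ vanishes except at the head of each middle edge $e$ owned by $i$. There it equals $\Lambda b_k/\epsilon_e^+$, where $k$ indexes the resonator. Since $K_{kk}\le0$, we have $\epsilon_e^+\ge a\theta/45$, so $\|\chi_i\|_\infty\le45/a$. Assumption 1 thus holds with $\kappa$ depending only on $a$.

**Proposition 1.** Let $y$ be feasible in this game, with edge coordinates $x=\Phi z+w$. Then

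$$\frac{\Gamma(z)}n+\frac{c|w|_*^2}{n\Lambda}\le C\sqrt{\frac{R(y)}{nL\theta^2\Lambda}}+\frac CL . \tag{7}$$

*Proof.* Let $\mathsf F=U^TF$ be the vector of marginal costs in edge coordinates. From (1),

$$\mathsf F_e=a(s_{e^+}-s_{e^-})+\epsilon_e^+\big[(a-1)s_{e^+}-x_e+\chi_{i,e^+}\big]-\epsilon_e^-\big[(a-1)s_{e^-}+x_e+\chi_{i,e^-}\big],$$

where $i$ owns $e$. Hence

$$\mathsf F=Sx+Z_0x+Z_1x+\psi .$$

The vector $\psi$ equals $\Lambda(K_{kk}z_k+b_k)$ on the middle edge of resonator $k$ and vanishes elsewhere. The first perturbation is

$$(Z_0x)_e=\rho_ex_e+(a-1)g_e(s_{e^+}+s_{e^-}).$$

On inner edges, $(Z_1x)_e=-\frac{a-1}2\hat r_e(s_{e^+}-s_{e^-})$. On an edge touching a hub, $(Z_1x)_e=\pm(a-1)r_es_j$, where $j$ is its other end.

Write $Z=Z_0+Z_1$. For $\|\zeta\|_\infty\le2$, the coefficient bounds and Lemma 4 give

$$\|Zx\|\le C\theta|x|_*,\qquad \|\Phi\zeta\|\le C\sqrt{nL},\qquad|\Phi\zeta|_*\le C\sqrt{n\theta L}. \tag{8}$$

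We next evaluate $Z$ on the flat directions. Consider a selected arc $k\to l$, insert (5), and sum over its four links. The factor $\alpha\omega$ in (6) cancels all terms in $\zeta_kz_k$ and $\zeta_lz_l$. The contribution of this arc to $\langle Z_0\Phi z,\Phi\zeta\rangle$ is

$$\tfrac\Lambda2(K_{kl}+K_{lk})(\zeta_kz_l+\zeta_lz_k)+\tfrac\Lambda2(K_{kl}-K_{lk})(\zeta_kz_l-\zeta_lz_k),$$

where the two terms come from $\rho$ and $g$ respectively. Their sum is $\Lambda(K_{kl}\zeta_kz_l+K_{lk}\zeta_lz_k)$. Therefore

$$\langle Z_0\Phi z+\psi,\Phi\zeta\rangle=\Lambda\zeta^T(Kz+b).$$

By (5), the entries of $Z_1\Phi z$ are $O(\theta^2)$ on the $O(nL)$ inner edges and $O(\theta^2L)$ on the other $14n$ edges. Using $S\Phi=0$, $\theta^2L=\Lambda/L$ and (8), we obtain

$$\big|\langle\mathsf F,\Phi\zeta\rangle-\Lambda\zeta^T(Kz+b)\big|\le\frac{Cn\Lambda}L+C\theta\sqrt{nL}\,|w|_* . \tag{9}$$

For the remaining directions, note that $\langle\psi,w\rangle=0$ and $\|w\|\le|w|_*/\sqrt\theta$. Thus (8) and Lemma 4 give, for large $L_0$,

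$$\begin{aligned}\langle\mathsf F,w\rangle&\ge w^TSw-C\sqrt\theta\,|w|_*^2-C\theta\sqrt{nL}\,|w|_*\\&\ge\tfrac12w^TSw-Cn\Lambda/L .\end{aligned} \tag{10}$$

Let $z'$ attain $\Gamma(z)$. The point $\Phi z'$ is feasible by Lemma 4. Combining (10) with (9) for $\zeta=z-z'$, and absorbing the term linear in $|w|_*$, yields

$$\langle\mathsf F,x-\Phi z'\rangle\ge\Lambda\Gamma(z)+c|w|_*^2-Cn\Lambda/L .$$

By Lemma 1, the left side is at most $C\sqrt{nLR(y)}$. Dividing by $n\Lambda$ proves (7). ∎

### D. Computational limits

Rubinstein [11, Thm. 1] proved that, for some constant $\varepsilon_*>0$, it is PPAD-hard to find an $\varepsilon_*$-Nash equilibrium of a polymatrix game with maximum degree three, two actions per player and normalized payoffs.

The *PCP-for-PPAD conjecture* [12] implies that hardness persists, for suitable constants $\varepsilon_*,\delta_*>0$, when a fraction $\delta_*$ of the players may violate the equilibrium condition. A proof of the conjecture has been announced in [13]. We use it only as an explicit hypothesis in part (b) below.

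**Theorem 2.** Fix a rational $a>0$ with $a\ne1$. There are $\kappa,\epsilon_0,c_0>0$ with the following property. Consider two-company games with $Q=I$, $A_G=aI$ and an attainable target that satisfy Assumption 1.

(a) For every fixed $\delta>0$, it is PPAD-hard, given such a game and its error level $\epsilon\in[m^{-2},\epsilon_0]$, to find $y$ with $R(y)\le m\epsilon^{3+\delta}$.

(b) Assume the PCP-for-PPAD conjecture. For every fixed rational error level $\epsilon\in(0,\epsilon_0]$, it is PPAD-hard to find $y$ with $R(y)\le c_0m\epsilon^3$.

*Proof.* Take two copies of the given polymatrix game. Make the graph 3-regular by joining each player to its twin with the required number of zero-payoff edges.

Represent the mixed action of player $k$ by $z_k\in[-1,1]$. Up to terms independent of $z_k$, its cost is $z_k(Kz+b)_k$ with $K_{kk}=0$. After scaling by an absolute constant, $K$ and $b$ are valid inputs to our construction. The quantity $\Gamma(z)$ is the sum of the players' scaled regrets.

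For (a), take $\theta=L^{-2}$ and $\epsilon=C_1\theta$. Then $\Lambda=\theta$, $m\asymp nL$ and $\epsilon\ge m^{-2}$. If $R(y)\le m\epsilon^{3+\delta}$, then (7) gives

$$\Gamma(z)\le C^{1+\delta}n\,(L^{-\delta}+L^{-1}).$$

For a suitable $L$ polynomial in $n$, every player's regret is below $\varepsilon_*$. Taking $C_1$ rational, all data are rational and computable in polynomial time, since the recurrences have $L$ steps. The profile $z$ is read from the middle edges.

For (b), take $\theta=\epsilon/C_1$, and let $L$ be the largest odd integer not exceeding $\theta^{-1/2}$. Then $\Lambda\asymp\epsilon$, and (7) gives

$$\Gamma(z)/n\le C\big(\sqrt{c_0}+\sqrt\epsilon\big).$$

For small $c_0$ and $\epsilon_0$, the average unscaled regret in one of the two copies is below $\varepsilon_*\delta_*$. By Markov's inequality, at most a fraction $\delta_*$ of its players have regret above $\varepsilon_*$. ∎

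By Theorem 1, the iteration (2) with $\gamma\|A_G\|=1$ visits a point of regret $O(m\epsilon^3)$ within $\lceil\epsilon^{-3}\rceil$ steps. Its exponent is therefore optimal among polynomial-time algorithms, including centralized ones with full information, unless PPAD is solvable in polynomial time.

## V. Case study

We now apply the construction with $n=2$ and three parallel arcs. The resulting lower bounds need no complexity assumption. They cover the ratio $a=2.5$ used in the experiments of [1].

**Theorem 3.** Fix $a>0$ with $a\ne1$. There are $\kappa,c,m_0,\epsilon_0>0$ such that the following holds for all $m\ge m_0$ and $0<\epsilon\le\epsilon_0$, with $\lambda=\min\{\epsilon,m^2\epsilon^2\}$. There are two games, each with two companies, $m$ stations, $Q=I$, $A_G=aI$, an attainable target and error level $\epsilon$. Both satisfy Assumption 1.

(a) In the first game, every equilibrium satisfies $\Delta(y)\ge cm\lambda$.

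(b) In the second game, an equilibrium meets the target exactly. Nevertheless, there is a nonempty relatively open set of initial points from which, for every admissible step and all $t\ge0$,

$$R(y_t)\ge cm\epsilon^2\lambda,\qquad\Delta(y_t)\ge cm\lambda .$$

In particular, no limit point of these iterates is an equilibrium.

*Proof.* Put $\theta=\epsilon/C_1$, and let $L$ be the largest odd integer not exceeding $\min\{\theta^{-1/2},m/16\}$. Then $\Lambda\asymp\lambda$, and $L\ge L_0$ for suitable $m_0$ and $\epsilon_0$.

One copy of the construction has $16L-8$ stations. Use as many disjoint copies as fit, which is at least $m/(32L)$. Give each remaining station one confined vehicle of each company, target two and zero errors, and choose $f_i$ so that $\beta_i$ vanishes there. The iteration decouples over the copies, and loss and regret are additive. It therefore suffices to prove $\Delta\ge cL\Lambda$ for one copy, and in case (b) also $R\ge cL\theta^2\Lambda$.

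By Lemma 4, for large $L_0$,

$$\|z\|\ge c\ \text{ and }\ |w|_*\le C\theta L\quad\Longrightarrow\quad\Delta=\tfrac a2\|Bx\|^2\ge c'\theta^2L^3=c'L\Lambda , \tag{11}$$

where $c'>0$ is another constant.

For (a), take $K=0$ and $b=(1,1)$, so that $\Gamma(z)=2+z_1+z_2$. At an equilibrium, (7) gives $\Gamma(z)\le C/L$ and $|w|_*^2\le C\Lambda/L$. Hence (11) applies.

For (b), take

$$K=\begin{pmatrix}-1/2&1\\-1&-1/2\end{pmatrix},\qquad b=0 .$$

At $x=0$ we have $\mathsf F=0$, so this point is an equilibrium that meets the target. Also $z^TKz=-\|z\|^2/2$ and $\|Kz\|=\frac{\sqrt5}2\|z\|$. On the square this gives

$$\Gamma(z)=z^TKz+\|Kz\|_1\ge\tfrac{\sqrt5-\sqrt2}2\|z\| . \tag{12}$$

We construct an invariant set on which $\|z\|\ge c$. Since $N_1=N_2$, both companies use the step $\gamma/2$.

*Step 1: the iterates stay near the flat directions.* Let $\mathcal E=\frac12x^TSx=\frac12w^TSw\asymp|w|_*^2$. For $d=U\xi$ we have

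$$\xi^TS\xi\le a\|B\xi\|^2+a\theta\|\xi\|^2\le3(1+\theta)\|d\|_\gamma^2 .$$

Statement 3 of Lemma 2 therefore applies to $V=\mathcal E$ with $\eta=\|\mathsf F-Sx\|$. By (8) and $\Lambda\le\theta$,

$$\eta^2\le C(\theta^2\mathcal E+\theta^3L+\Lambda^2)\le C\theta^2\mathcal E+C\theta\Lambda .$$

Next apply statement 1 of Lemma 2 to $x-\tau w$, where $\tau=c_1\gamma\theta\le1$. This point lies between $x$ and $\Phi z$, so it is feasible. By (10) and $\|w\|^2\le C\mathcal E/\theta$, a sufficiently small constant $c_1$ gives

$$G\ge\tau\big(\mathcal E/2-C\Lambda/L\big).$$

For large $L_0$, these estimates combine to

$$\mathcal E(x^+)\le(1-c\gamma\theta)\,\mathcal E(x)+C\gamma\theta\Lambda ,$$

with $c\gamma\theta<1$. Thus, for a constant $C_2$, the set of feasible points with $\mathcal E\le C_2\Lambda$ is invariant. On this set,

$$|w|_*\le C\theta L,\qquad\|w\|\le C,\qquad\|w\|_\infty\le CL^{-1/2},\qquad\|\hat x-x\|\le\|d\|\le C/L . \tag{13}$$

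For the third bound, every path has an entry of $w$ of size at most $\|w\|/\sqrt L$, and its entries differ by at most $\sqrt{2L}\|Bw\|$. For the fourth, $\|d\|^2\le\gamma G$ implies $\|d\|\le\gamma\|\mathsf F\|\le C(|w|_*+\eta)$.

*Step 2: the iterates cannot approach the origin.* Assume $\mathcal E\le C_2\Lambda$. Let $U\Phi\zeta$ be the orthogonal projection of $Ux$ onto the range of $U\Phi$, and put

$$\varrho(x)=\|U\Phi\zeta\|/\sqrt L\asymp\|\zeta\| .$$

Since $\|U\Phi(\zeta-z)\|\le\|Uw\|\le C$, we have $\|\zeta-z\|\le CL^{-1/2}$. Choose a constant $\varrho_0>0$ such that $\varrho\le2\varrho_0$ implies $\|\zeta\|\le1/4$.

Suppose that $\varrho_0\le\varrho(x)\le2\varrho_0$. By (13), $\hat x$ lies in the interior of the cube. The optimality condition of the projection then gives $\langle d,U\xi\rangle=-\frac\gamma2\langle\mathsf F,\xi\rangle$ for every $\xi$. Consequently,

$$L\varrho(x^+)^2\ge L\varrho(x)^2+\langle d,U\Phi\zeta\rangle=L\varrho(x)^2-\tfrac\gamma2\langle\mathsf F,\Phi\zeta\rangle .$$

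By (9) and (13), for large $L_0$,

$$\langle\mathsf F,\Phi\zeta\rangle\le\Lambda\big(-\|\zeta\|^2/2+CL^{-1/2}\big)<0 .$$

Hence $\varrho$ does not decrease. If instead $\varrho(x)>2\varrho_0$, one step changes $\varrho$ by at most $\|d\|/\sqrt L<\varrho_0$.

It follows that the feasible points with $\mathcal E\le C_2\Lambda$ and $\varrho\ge\varrho_0$ form an invariant set for every admissible step. This set contains a neighborhood of any $\Phi z$ with $\varrho(\Phi z)=2\varrho_0$, and $\|z\|\ge c$ throughout it. Now (7) and (12) give $R\ge cL\theta^2\Lambda$, while (11) and (13) give $\Delta\ge cL\Lambda$. The last assertion follows from the continuity of $R$. ∎

**Remark 2.** Part (b) shows that the convergence assertion preceding [1, Prop. 4] is false as stated, even with a fixed number of stations and arbitrarily small errors. The convergence result of [1] for exact data is unaffected. Our fleets are synthetic and $m_0$ is not optimized, so we make no claim that the four-station Shenzhen instance fails to converge.

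**Remark 3.** If $A_G$ is a multiple of $Q$, as in the experiments of [1], the authority can replace it by $Q$ without changing its optimal allocations. Theorem 1(c) then removes the regret floor. This rescaling is unavailable when the two matrices are not proportional.

## VI. Conclusion

For bounded data, small relative errors $\epsilon$ and sufficiently many stations, the worst-case equilibrium loss per station has order $\min\{\epsilon,m^2\epsilon^2\}$. The worst-case long-run average regret per station of the decentralized iteration is $\epsilon^2$ times this quantity. On large networks, improving the resulting cubic exponent is PPAD-hard, so the iteration attains the optimal exponent even though it need not converge.

These limits concern the pricing policies of [1], and other policies may behave differently. Our examples also use estimation errors of both signs. It remains to determine whether consistently overestimating the demands makes equilibria easier to reach.
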